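\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\br}{{\bf r}}
\newcommand{\bu}{{\bf u}}
\newcommand{\per}{\operatorname{per}}
\newenvironment{pf}{\par\noindent{\em Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\title{Freezing of tours with site disorder in high dimension: an exact solution}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Dean, Lancaster and Majumdar expressed the quenched free energy of a closed tour through $N$ random sites by a nonlinear integral equation, for $N\to\infty$ at fixed dimension $d$, and saw no phase transition. We determine how large $d$ can be before their formula fails. We do so for two models in which it is explicit, the Rouse polymer on Gaussian sites and the traveling salesman problem on a sphere, at temperatures of either sign. When $d\to\infty$ with $(\ln N)/d\to\alpha\in(0,\infty)$, we prove that the formula is correct to $o(1)$ per site for $|\beta|$ below an explicit $\beta_c(\alpha)$, and wrong by an amount of order $d$ above it. For $|\beta|>\beta_c$ the tour is frozen, and we compute its disorder averaged free energy, again to $o(1)$ per site. The entropy per site is then a finite function of $\beta_c/|\beta|$ alone, the same in both models. The mean costs of the best and worst tours follow to the same accuracy.
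\end{abstract}

\maketitle

\section{Introduction}

Most of what statistical mechanics can say exactly about the traveling salesman problem (TSP) concerns the random link model, where the distances between cities are independent. Its high temperature phase was described in \cite{VM}, and its ground state was obtained by the cavity method \cite{KM} and later rigorously \cite{Wast}. The free energy of the related assignment problem has recently been established at all temperatures \cite{Shkrob}. When the positions of the cities are random the distances are correlated, and far less is known.

An exception is the work of Dean, Lancaster and Majumdar (DLM) \cite{DLM}. Let $\br_1,\dots,\br_N\in\mathbb R^d$ be independent sites with law $\mu$, and put
\begin{equation}
H(\sigma)=\sum_{i=1}^N V(\br_{\sigma_i},\br_{\sigma_{i+1}}),\qquad
Z_N=\frac1{N!}\sum_{\sigma}e^{-\beta H(\sigma)},\qquad
\Phi(\beta)=\frac1N\E\ln Z_N .
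\end{equation}
Here $\sigma$ runs over permutations, $\sigma_{N+1}=\sigma_1$, $V$ is symmetric, and $\E$ is the average over the sites. Negative $\beta$ corresponds to the Maximum TSP. DLM found that as $N\to\infty$, in any fixed dimension, $\Phi$ tends to
\begin{equation}
\Phi_0(\beta)=2\int\ln s\,d\mu,\qquad\text{where}\qquad
s(\br)=\int\frac{e^{-\beta V(\br,\br')}}{s(\br')}\,\mu(d\br').
\label{dlm}
\end{equation}
For a rigorous result of this kind on permutations with a fixed continuous cost, see \cite{Muk}. DLM observed no transition, in particular none for the Rouse polymer. By analogy with directed polymers, they suggested that one might appear in higher dimensions.

We ask how far Eq.~(\ref{dlm}) extends when $d$ grows with $N$, and what replaces it afterwards. We consider two of their models.
\begin{itemize}
\item[(R)] {\em The Rouse polymer.} The sites are standard Gaussian and $V=|\br-\br'|^2/2$. We set $v(c)=1-c$.
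\item[(S)] {\em The TSP on a sphere.} The sites are uniform on the unit sphere of $\mathbb R^d$ and $V=d\arccos(\br\cdot\br')$. The factor $d$ fixes the unit of temperature. We set $v(c)=\arccos c$.
\end{itemize}
In both cases $\Phi_0=d\psi(\beta)+o(d)$, with
\begin{equation}
\psi(\beta)=\max_{-1<c<1}\Big[\tfrac12\ln(1-c^2)-\beta v(c)\Big].
\label{psi}
\end{equation}
The unique maximizer $\tau$ satisfies $\tau/(1-\tau^2)=\beta$ in (R) and $\tau/\sqrt{1-\tau^2}=\beta$ in (S). Put $I(\beta)=-\frac12\ln(1-\tau^2)$.

Suppose that $(\ln N)/d\to\alpha$, and define $\beta_c\ge0$ by $I(\beta_c)=\alpha$. Explicitly,
\begin{equation}
\beta_c=e^{\alpha}\sqrt{e^{2\alpha}-1}\quad\text{(R)},\qquad
\beta_c=\sqrt{e^{2\alpha}-1}\quad\text{(S)}.
\end{equation}
Let $Q(c)=\Prob(\bu\cdot\bu'\ge c)$ for independent uniform unit vectors, and define $\rho$ by $NQ(\rho)=1$. For $\eta=\pm1$ let
\begin{equation}
E_\eta=d\,(1-\eta\rho)-\frac{\eta}{\beta_c}\,\psi\Big(\frac{e^{2\alpha}-1}{2}\Big)\quad\text{(R)},\qquad
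E_\eta=d\arccos(\eta\rho)\quad\text{(S)}.
\label{Eeta}
\end{equation}
Finally, let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of rate one on $(0,\infty)$. For $0<m<1$ define
\begin{equation}
{\cal C}(m)=\E\ln\sum_{i<j}(\Gamma_i\Gamma_j)^{-1/m}
+\frac1m\Big[\ln\frac{2\sin\pi m}{\pi m}-1\Big].
\label{Cm}
\end{equation}

\begin{theorem}\label{main}
In either model, fix $\beta$ and let $d\to\infty$ with $(\ln N)/d\to\alpha$.

(i) If $0<\alpha\le\infty$ and $|\beta|<\beta_c$, then $\Phi(\beta)=\Phi_0(\beta)+o(1)$.

(ii) If $0<\alpha<\infty$ and $|\beta|>\beta_c$, then, with $m=\beta_c/|\beta|$ and $\eta={\rm sign}\,\beta$,
\begin{equation}
\Phi(\beta)=-\beta E_\eta-\ln N+1+{\cal C}(m)+o(1).
\label{frozen}
\end{equation}
\end{theorem}

It follows that Eq.~(\ref{dlm}) needs $N=e^{(I(\beta)+o(1))d}$ sites, and that with exponentially fewer it is wrong at leading order (Corollary~\ref{thr}). This does not contradict \cite{DLM}, where $d$ is fixed. Their equation even survives inside the frozen phase of (R). The last term of $E_\eta$ is its solution in {\em one} dimension, at an inverse temperature independent of $\beta$, and it accounts for the distances of the sites from the origin.

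The location of the transition is what the random energy model would suggest, as for directed polymers on trees \cite{Derrida}. That mechanism is known for exponentially many random points in associative memories and density estimation \cite{LM}. An assignment partition function for Gaussian points with $d\gg\ln N$ is studied in \cite{Wee}. Our main contribution is Eq.~(\ref{frozen}), where $\Phi$ is of order $d$ and is determined to $o(1)$. At this accuracy the competition between links for sites matters, and one must also control the cost of forming a single ring. We know of no earlier exact free energy for a frozen phase of a tour with site disorder.

The proof uses several existing ideas. Geometric graphs in high dimension are locally trees \cite{Penrose}. The cavity method for subgraphs of bounded degree is controlled by monotonicity \cite{Salez}. Poisson weights with a power law are stable under random multiplication \cite{Ruelle}. As in \cite{Wast,Shkrob}, we first allow loose ends and then remove them. In those works the removal relies on the independence of the links. We replace independence by the Frankl--R\"odl theorem \cite{FR} and an argument of Kleitman--Winston type \cite{KW}.

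Section II proves part (i) and Section III proves part (ii). Section IV deduces the threshold, the entropy and the zero temperature behavior. Constants $C$ may depend on $\alpha$ and $\beta$, but not on $N$ or $d$, and estimates are for $d$ large.

\section{The high temperature phase}

\subsection{General formalism}

By Eq.~(\ref{dlm}), the symmetric kernel $W(\br,\br')=e^{-\beta V(\br,\br')}/s(\br)s(\br')$ integrates to one in each variable. Let $Z^W$ be the average over $\sigma$ of the product of $W$ along the ring. Each site lies on two links, so
\begin{equation}
\Phi=\Phi_0+\frac1N\E\ln Z^W .
\end{equation}
Write $\Lambda=\max_{i\ne j}|\ln W(\br_i,\br_j)|$.

\begin{proposition}\label{liquid}
Suppose that, for fixed $t,\nu>0$,
\begin{equation}
\E W^{1+t}\le N^{t(1-2\nu)},\qquad \E W^2\le N^C,\qquad \E\Lambda^2\le C(\ln N)^2 .
\label{hyp}
\end{equation}
Then $\E\ln Z^W=o(N)$.
\end{proposition}

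\begin{pf}
The eigenvalues of the operator $W$ lie in $[-1,1]$. Hence $\E Z^W={\rm Tr}\,W^N\le{\rm Tr}\,W^2\le N^C$, and Jensen's inequality gives the upper bound.

For the lower bound take $K=\lceil(\ln N)^2\rceil$ and $n=\lfloor N/K\rfloor$. Cut the ring into $n$ blocks of $K$ consecutive positions, with fewer than $K$ positions left over. The $k$th layer is the set of sites occupying the $k$th position of a block. Given the layers, a uniform $\sigma$ induces independent uniform bijections between consecutive layers. Fewer than $n+K$ links are not inside a block, and each has $W\ge e^{-\Lambda}$. Averaging over the layers and using concavity of the logarithm gives
\begin{equation}
\E\ln Z^W\ge(K-1)\,\E\ln\frac{n^n\per A}{n!}-(n+K)\,\E\Lambda ,
\label{layers}
\end{equation}
where $A_{ij}=W(\br_i,\br_{n+j})/n$ for $1\le i,j\le n$. The last term is $o(N)$.

A positive matrix can be made doubly stochastic by scaling its rows and columns, and a doubly stochastic matrix has permanent at least $n!/n^n$ \cite{perm}. Together with positivity of relative entropy, these facts give
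\begin{equation}
\ln\frac{n^n\per A}{n!}\ge-\sum_{ij}P_{ij}\ln\frac{P_{ij}}{A_{ij}}
\label{vdw}
\end{equation}
for every doubly stochastic $P$.

Let $p_i$ and $q_j$ be the row and column sums of $A$. Put $B_{ij}=A_{ij}/[\max(1,p_i)\max(1,q_j)]$. The row and column sums of $B$ are at most one. Call their deficits $a_i$ and $b_j$, and let $\Delta=\sum a_i=\sum b_j\le n$. Since $1/xy\ge1-(1-1/x)-(1-1/y)$ for $x,y\ge1$,
\[
\Delta\le\sum_i|p_i-1|+\sum_j|q_j-1| .
\]
The matrix $P=B+U$ with $U_{ij}=a_ib_j/\Delta\le1$ is doubly stochastic (take $U=0$ if $\Delta=0$). As $B\le A$,
\[
\sum P_{ij}\ln\frac{P_{ij}}{A_{ij}}
\le\sum(B_{ij}+U_{ij})\ln\Big(1+\frac{U_{ij}}{A_{ij}}\Big)
\le\Delta\big[1+\ln(1+ne^\Lambda)\big].
\]

Split $W$ according to whether it exceeds $N^{1-\nu}$. The large part has mean at most $N^{-t\nu}$, and the small part has second moment at most $N^{1-\nu}$. Conditioning on $\br_i$ we obtain
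\[
\E|p_i-1|\le2N^{-t\nu}+(N^{1-\nu}/n)^{1/2},
\]
and the same holds for $q_j$. Hence $\E\Delta^2\le n\,\E\Delta\le n^2N^{-\nu'}$ for some $\nu'>0$. By the Cauchy--Schwarz inequality, the right side of Eq.~(\ref{vdw}) has mean at least $-o(n)$. Equation~(\ref{layers}) completes the proof.
\end{pf}

\subsection{The Rouse polymer and the sphere}

In (R), Eq.~(\ref{dlm}) has the Gaussian solution of \cite{DLM},
\begin{equation}
s(\br)=(1-\tau^2)^{d/4}e^{-\beta(1-\tau)|\br|^2/2},
\label{srouse}
\end{equation}
and $\Phi_0=d\psi$ exactly. The kernel $W$ is the density, relative to $\mu\otimes\mu$, of two standard Gaussian vectors whose corresponding coordinates have correlation $\tau$. It is a product of $d$ copies of a one-dimensional kernel $W_1$, with $\E W_1^2=1/(1-\tau^2)$ and $\E W_1\ln W_1=I(\beta)$. Also $\Lambda\le C(d+\max_i|\br_i|^2)$, whose $L^2$ norm is $O(d+\ln N)$.

In (S), $s$ is constant and $\Phi_0=\ln\E e^{-\beta V}=d\psi+o(d)$ by Laplace's method. Here $|\ln W|\le Cd$ and $\ln\E W^{1+t}=\Phi_0((1+t)\beta)-(1+t)\Phi_0(\beta)$. Moreover $\beta\psi'-\psi=I$.

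In both models, therefore,
\[
\lim_{t\downarrow0}\lim_{d\to\infty}\frac1{td}\ln\E W^{1+t}=I(\beta).
\]
If $|\beta|<\beta_c$ then $I(\beta)<\alpha$, so Eq.~(\ref{hyp}) holds for small $t$ and $\nu$. This proves Theorem~\ref{main}(i).

\section{The frozen phase}

\subsection{General formalism}

Now let $0<\alpha<\infty$ and $m=\beta_c/|\beta|<1$. We first remove from $H$ a sum of single site terms, chosen so that every site sees asymptotically the same distribution of strong links.

Write $\br_i=R_i\bu_i$ with $|\bu_i|=1$, let $c_{ij}=\eta\,\bu_i\cdot\bu_j$, and define
\[
t_{ij}=d\,(c_{ij}-\rho)\quad\text{(R)},\qquad
t_{ij}=d\,(\arcsin c_{ij}-\arcsin\rho)\quad\text{(S)}.
\]
The variable $t_{ij}$ is independent of $(\br_i,R_j)$. The density of $c_{ij}$ is proportional to $(1-c^2)^{(d-3)/2}$, and that of its arcsine to $\cos^{d-2}$. Both are log-concave. Uniformly on compact subsets of $(0,1)$, Laplace's method gives
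\begin{equation}
Q(c)\sim\frac{(1-c^2)^{(d-1)/2}}{c\sqrt{2\pi d}},\qquad
-\frac{Q'(c)}{Q(c)}\sim\frac{d\,c}{1-c^2}.
\label{cap}
\end{equation}
In particular $\rho\to\rho_*=\sqrt{1-e^{-2\alpha}}$, and Eq.~(\ref{cap}) determines $d\rho$ to within $o(1)$.

The function $x\mapsto\ln[N\Prob(t_{12}>x)]$ is concave and vanishes at $0$. Its derivative is $-\beta_c+o(1)$, uniformly for $|x|\le\sqrt d$. Thus, for some $k_N\to\beta_c$,
\begin{equation}
N\Prob(t_{12}>x)\le e^{-k_Nx}\quad(x\in\mathbb R),\qquad
N\Prob(t_{12}>x)=e^{-(\beta_c+o(1))x}\quad(|x|\le\sqrt d).
\label{ttail}
\end{equation}

In (S) we simply have $-\beta V(\br_i,\br_j)=-\beta E_\eta+|\beta|t_{ij}$. In (R) put $\xi_i=\sqrt2(R_i-\sqrt d)$ and $g_{ij}=R_iR_j/d$. Then, identically,
\begin{equation}
-\beta V(\br_i,\br_j)=-\beta(1-\eta\rho)\frac{R_i^2+R_j^2}{2}
-\frac1m\,\frac{\beta_c\rho}{2}\,\frac{(\xi_i-\xi_j)^2}{2}+|\beta|g_{ij}t_{ij}.
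\label{split}
\end{equation}
The density of $R_i$ is proportional to $R^{d-1}e^{-R^2/2}$. Hence $\E\xi_i^2\to1$ and $\Prob(|\xi_i|>x)\le Ce^{-x^2/8}$. On $|\xi|\le\ln d$ the density of $\xi_i$ is $1+o(1)$ times the standard normal density $\varphi$, uniformly.

The middle term of Eq.~(\ref{split}) is a one-dimensional Rouse energy. We may replace $\beta_c\rho/2$ by its limit $b=(e^{2\alpha}-1)/2$, since this changes $\beta H$ by at most $o(1)\sum\xi_i^2$. Let $s_1$ be the function (\ref{srouse}) in one dimension at inverse temperature $b$, and let
\[
J(\xi,\xi')=\frac{e^{-b(\xi-\xi')^2/2}}{s_1(\xi)s_1(\xi')}.
\]
This is the kernel $W_1$ at inverse temperature $b$, so
\begin{equation}
\int J(\xi,\xi')\varphi(\xi')\,d\xi'=1,\qquad \iint J^2\varphi\,\varphi<\infty,\qquad
e^{-C(1+\xi^2+\xi'^2)}\le J\le Ce^{\xi^2/2}.
\label{J}
\end{equation}
Also $2\E\ln s_1(\xi_i)\to\psi(b)$.

To treat both models at once, in (S) we set $\xi_i=0$, $g_{ij}=1$, $J=1$, and read $\varphi$ as a unit mass at zero. Define
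\begin{equation}
w_{ij}=w(\br_i,\br_j)=J(\xi_i,\xi_j)^{1/m}\,e^{|\beta|g_{ij}t_{ij}},\qquad
{\cal Z}=\sum_{\rm tours}\ \prod_{e\in{\rm tour}}w_e ,
\end{equation}
where a tour is an unoriented Hamiltonian cycle. Each tour corresponds to $2N$ permutations. Collecting the single site terms and using Stirling's formula gives
\begin{equation}
\Phi=-\beta E_\eta-\ln N+1+\frac1N\E\ln{\cal Z}+o(1).
\label{reduce}
\end{equation}
It remains to prove that $N^{-1}\E\ln{\cal Z}\to{\cal C}(m)$.

Call a site typical if $|\xi_i|\le\ln d$. The probability of being atypical decays faster than any power of $d$. We reset $w_{ij}$ to $N^{-1/m}$ whenever $i$ or $j$ is atypical. This changes $\ln{\cal Z}$ by at most $C(d+\max R_i^2)$ times the number of atypical sites, which has mean $o(N)$ by the Cauchy--Schwarz inequality. From now on $w$ denotes the modified weights. They satisfy $|\ln w_{ij}|\le Cd$, and $g_{ij}=1+o(1)$ uniformly on typical pairs.

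\subsection{The strong links}

Let $\zeta=(\Gamma_j^{-1/m})_{j\ge1}$. This is the Poisson process with on average $y^{-m}$ points above $y$. Its sum is almost surely finite because $m<1$. Let ${\cal T}$ be the rooted tree in which the edges from each vertex to its children carry an independent copy of $\zeta$.

\begin{lemma}\label{local}
(a) For $0<m_1<m<m_2<1$ and all $y>0$, we have $N\Prob(w_{12}>y)\le C\max(y^{-m_1},y^{-m_2})$.

(b) Fix $\delta>0$ and $\ell$. Let $G_\delta$ be the weighted graph of links with $w_{ij}>\delta$. The subgraph induced by the ball of radius $\ell$ around site $1$ converges in law to the corresponding ball of ${\cal T}$, with the edges of weight at most $\delta$ removed.
\end{lemma}

\begin{pf}
For a typical pair, $w_{12}>y$ means $t_{12}>-\ln(Jy^{-m})/(\beta_cg_{12})$. By Eq.~(\ref{ttail}),
\begin{equation}
N\Prob(w_{12}>y\mid\br_1,\xi_2)\le(Jy^{-m})^{1+o(1)},
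\label{cond}
\end{equation}
where the $o(1)$ is uniform. The right side is at most $(1+J^2)\max(y^{-m_1},y^{-m_2})$, and we integrate using Eq.~(\ref{J}). Atypical pairs contribute only when $y<N^{-1/m}$, and then $N\le y^{-m}$. This proves (a).

For fixed $y$ and bounded $\xi_1,\xi_2$, the left side of Eq.~(\ref{cond}) tends to $Jy^{-m}$. By dominated convergence, for any interval $L$,
\begin{equation}
N\mu\{\br':\xi'\in L,\ w(\br,\br')>y\}\to y^{-m}\int_LJ(\xi,\xi')\varphi(\xi')\,d\xi',
\label{intens}
\end{equation}
uniformly over $\br$ with $\xi$ bounded.

We next show that the neighborhoods ${\cal A}(\br)=\{\br':w(\br,\br')>\delta\}$ hardly overlap. Fix $\rho'<1$ with $N^2Q(\rho')\to0$. With probability tending to one, all pairs of sites satisfy $\bu_i\cdot\bu_j\le\rho'$. Every point of ${\cal A}(\br_i)$ has direction $\bu$ with $\eta\,\bu\cdot\bu_i\ge\rho_*-o(1)$. A point of ${\cal A}(\br_i)\cap{\cal A}(\br_j)$ therefore has
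\[
\eta\,\bu\cdot\frac{\bu_i+\bu_j}{|\bu_i+\bu_j|}\ge(\rho_*-o(1))\sqrt{\frac2{1+\rho'}} .
\]
The right side exceeds $\rho_*$ by a constant, so the intersection has measure $o(1/N)$.

Now explore $G_\delta$ breadth first, revealing new sites one at a time. At each step the undiscovered sites are independent, with law $\mu$ conditioned to avoid the neighborhoods already examined. While the number of discovered sites and their values of $\xi$ stay bounded, those neighborhoods have total measure $O(1/N)$. They remove only $o(1/N)$ from the next one. By Eq.~(\ref{intens}), the pairs $(\xi',w)$ of the new neighbors converge to a Poisson process of finite intensity. By induction, the number of discovered sites and their values of $\xi$ are tight.

A new site lies in the neighborhood of an earlier site other than its parent with probability $o(1)$. So the ball is a tree with probability tending to one. Finally, by the first identity in Eq.~(\ref{J}), the limiting law of the weights leaving a vertex does not depend on its $\xi$. Forgetting the $\xi$'s gives (b).
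\end{pf}

\subsection{Open chains}

We now allow loose ends, each with activity $h>0$. Let
\begin{equation}
Y(h)=\sum_Mh^{2N-2|M|}\prod_{e\in M}w_e ,
\end{equation}
where $M$ runs over all sets of links with at most two at each site. Clearly ${\cal Z}\le Y(h)$.

Let $Y_\delta$ be the same sum with $w_e$ replaced by $\min(w_e,1/\delta)\,{\bf 1}\{w_e>\delta\}$. Adding a link of weight $w$ multiplies such a sum by at most $1+w/h^2$. Multiplying one weight by $\lambda\ge1$ multiplies it by at most $\lambda$. Lemma~\ref{local}(a) then gives
\begin{equation}
0\le\frac1N\E\ln\frac{Y(h)}{Y_\delta(h)}\le C\Big(\frac{\delta^{1-m_2}}{h^2}+\delta^{m_1}\Big),\qquad
0\le\frac1N\E\ln Y(h)-2\ln h\le C\int_0^\infty\frac{\max(y^{-m_1},y^{-m_2})}{h^2+y}\,dy
\label{trunc}
\end{equation}
for $\delta<1$. The last integral tends to zero as $h\to\infty$.

\begin{proposition}\label{chains}
The limit $f(h)=\lim N^{-1}\E\ln Y(h)$ exists, and $f(h)\to{\cal C}(m)$ as $h\to0$.
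\end{proposition}

\begin{pf}
{\em The recursion.} For a summable list $y=(y_j)$ of nonnegative numbers let $e_1=\sum y_j$ and $e_2=\sum_{i<j}y_iy_j$. Put
\[
P_h=h^2+he_1+e_2,\qquad X_h=\frac{h+e_1}{P_h}\le\frac1h,\qquad D_h=\frac{2h^2+he_1}{P_h}\le2 .
\]
Using $e_2\le e_1^2/2$, differentiation shows that $X_h$ and $D_h$ are nonincreasing in each $y_j$, and that $X_h$ is strictly decreasing in $h$. Also
\begin{equation}
X_h(\lambda y)=\lambda^{-1}X_{h/\lambda}(y),\qquad D_h(\lambda y)=D_{h/\lambda}(y).
\label{scale}
\end{equation}

On a tree, let $x_i$ be the ratio of the partition functions of the subtree at $i$ with the link to its parent occupied and empty, the weight of that link being omitted. Then $x_i=X_h((w_{ij}x_j)_j)$, where $j$ runs over the children of $i$. The mean number of loose ends at the root is $D_h$ of the corresponding list.

Suppose that the ball of radius $\ell$ around a site of $G_\delta$ is a tree, and condition on all links outside it. This sets each $x_i$ at depth $\ell$ to $0$ or $1/h$. By monotonicity, the mean number of loose ends at the center lies between the values given by the two constant boundary conditions, as in \cite{Salez}. These values are bounded continuous functions of the ball. Let $N\to\infty$ using Lemma~\ref{local}(b), and then let $\delta\to0$ using the summability of $\zeta$. The expectations of the two bounds converge to those on ${\cal T}$.

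{\em The fixed point.} If the $x_j$ are i.i.d., independent of $\zeta$, and $\E x_j^m=a$, then the point process $(\zeta_jx_j)$ has the law of $a^{1/m}\zeta$. On ${\cal T}$ the recursion thus reduces to the scalar map
\[
T(a)=\E X_h(a^{1/m}\zeta)^m .
\]
This map is continuous, positive and nonincreasing. The two boundary conditions correspond to $a=0$ and $a=T(0)=h^{-m}$.

The even and odd iterates of $0$ converge to limits $a_\pm>0$ with $T(a_\pm)=a_\mp$, so $a_+T(a_+)=a_-T(a_-)$. By Eq.~(\ref{scale}), $aT(a)=\E X_z(\zeta)^m$ with $z=ha^{-1/m}$, and this is strictly increasing in $a$. Hence $a_+=a_-$ is the unique fixed point of $T$. As $\ell\to\infty$, both bounds tend to ${\cal D}(h)=\E D_z(\zeta)$, where
\begin{equation}
a^2=\E X_z(\zeta)^m,\qquad h=z\,a^{1/m}.
\label{param}
\end{equation}
The mean total number of loose ends is $h\,\partial_h\ln Y_\delta$. Integrating in $h$ and using Eq.~(\ref{trunc}), we find that $f$ exists and that
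\begin{equation}
f(h_1)-f(h_0)=\int_{h_0}^{h_1}{\cal D}(h)\frac{dh}h,\qquad \lim_{h\to\infty}[f(h)-2\ln h]=0 .
\label{fint}
\end{equation}

{\em The integration.} Let $X^{(j)}$ be $X_z$ evaluated on $\zeta$ with $\zeta_j$ removed. Then $2-D_z=\sum_j\zeta_jX^{(j)}/(1+\zeta_jX^{(j)})$. The Mecke formula for Poisson processes gives
\begin{equation}
2-{\cal D}=\E X_z^m\int_0^\infty\frac{y}{1+y}\,my^{-m-1}dy=\kappa a^2,\qquad \kappa=\frac{\pi m}{\sin\pi m}.
\label{mecke}
\end{equation}
Use $z\in(0,\infty)$ as the parameter in Eq.~(\ref{param}). Both $a$ and $h$ are continuously differentiable in $z$. We claim that
\begin{equation}
f(h)=\E\ln P_z(\zeta)+\frac2m\ln a-\frac{\kappa a^2}{2m}.
\label{bethe}
\end{equation}
By Eq.~(\ref{mecke}), the differential of the right side is
\[
{\cal D}\,\frac{dz}z+\frac{2-\kappa a^2}{m}\,\frac{da}a={\cal D}\,\frac{dh}h .
\]
As $z\to\infty$ we have $a^2\sim z^{-m}$ and $h\to\infty$. The right side minus $2\ln h$ equals $\E\ln(P_z/z^2)-\kappa a^2/(2m)$, which tends to zero. Comparison with Eq.~(\ref{fint}) proves the claim.

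As $z\to0$ we have ${\cal D}\to0$, so $a^2\to2/\kappa$ and $h\to0$. Moreover $\E\ln P_z$ decreases to $\E\ln e_2(\zeta)$. This is finite, since $\zeta_1\zeta_2\le e_2\le e_1^2$ and $e_1$ is a positive stable variable. So Eq.~(\ref{bethe}) tends to ${\cal C}(m)$.
\end{pf}

\subsection{Closing the ring}

An arbitrary link costs order $d$ in $\ln w$, so even a small density of loose ends cannot be joined at random. We shall show that {\em every} large set of sites contains a link of moderate cost.

We use the following theorem of Frankl and R\"odl \cite{FR}. For each $0<\nu<1/2$ there is $\vartheta>0$ with this property: if $n$ is large and $k$ is even with $\nu n<k<(1-\nu)n$, then every subset of $\{-1,1\}^n$ with more than $2^{(1-\vartheta)n}$ elements contains two at Hamming distance $k$.

Let $\omega$ be the uniform probability on the unit sphere. The next lemma is a density version of this theorem on the sphere; see \cite{GL} for related estimates.

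\begin{lemma}\label{density}
Fix $c_0>-1$. There is $A_0$ such that, for large $d$, $d^{-3}\le y\le\frac12$, $c_0\le c<1$ and any Borel set $B$ with $\omega(B)\ge y$,
\[
\Prob(\bu,\bu'\in B\mid\bu\cdot\bu'=c)\ge y^{A_0}.
\]
\end{lemma}

\begin{pf}
Fix an integer $q\ge3$ with $c_1=-1+2/q\le c_0$. Take $n$ a multiple of $2q$ and $k=(1-1/q)n$, which is even. We can choose $n\le C\ln(1/y)<d$ so that the theorem applies with $\nu=1/(2q)$ and $2^{-\vartheta n}\le y/2$.

Write $c=(1-\lambda)c_1+\lambda$ with $0\le\lambda<1$. Map ${\bf x}\in\{-1,1\}^n$ to the unit vector $(\sqrt{(1-\lambda)/n}\,{\bf x},\sqrt\lambda,0,\dots,0)$. Pairs at Hamming distance $k$ then have inner product $c$.

Apply a uniformly random orthogonal map. The fraction of the $2^n$ points that fall in $B$ has mean at least $y$, so it exceeds $y/2$ with probability at least $y/2$. On that event $B$ contains a pair at distance $k$. There are at most $4^n$ such pairs, each with the conditional law in the statement. The required probability is therefore at least $4^{-n}y/2\ge y^{A_0}$.
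\end{pf}

\begin{lemma}\label{pair}
With probability at least $1-2Ne^{-N/(12d^2)}$, every set of $k\ge N/d^2$ sites contains a pair with $w_{ij}\ge(k/2N)^C$.
\end{lemma}

\begin{pf}
Fix $k$ and put $x=k/(2N)\le\frac12$. Fix $c_0\in(-1,-\rho_*)$ and let $\theta=\frac12(x/8)^{A_0}$. Choose a constant $A_1$ with $x^{A_1}/\theta\le x^{20}$ for all $x\le\frac12$, and put $p=x^{-A_1}/N$.

Call two directions adjacent if their value of $t$ is at least $-t_x$, where $t_x$ is chosen to make this event have probability $p$. By Eq.~(\ref{ttail}), $0\le t_x\le C\ln(1/x)$. Write ${\cal N}(\bu)$ for the cap of directions adjacent to $\bu$. Since $\Prob(\bu\cdot\bu'<c_0)=o(1/N)$, Lemma~\ref{density} gives
\begin{equation}
\omega(B)\ge x/8\quad\Longrightarrow\quad\int_B\omega({\cal N}(\bu)\cap B)\,\omega(d\bu)\ge\theta p .
\label{super}
\end{equation}
For a set $S$ of indices define
\[
U_S=\Big(\bigcup_{i\in S}{\cal N}(\bu_i)\Big)^c,\qquad
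B_S=\{\bu\in U_S:\omega({\cal N}(\bu)\cap U_S)<\theta p\}.
\]
By Eq.~(\ref{super}), $\omega(B_S)<x/8$. The sites outside $S$ are independent of $B_S$. So the probability that at least $xN/2$ of them have their direction in $B_S$ is at most $(e/4)^{xN/2}$. There are at most $e^{xN/100}$ sets with $|S|\le x^{20}N$. Outside an event of probability $e^{-xN/6}$, this happens for none of them.

Let ${\cal I}$ be any set of sites with no adjacent pair. Starting from $S=\emptyset$, repeatedly add to $S$ an index $i\in{\cal I}\setminus S$ with $\bu_i\notin B_S$. Such a $\bu_i$ lies in $U_S$, so each step lowers $\omega(U_S)$ by at least $\theta p$. The process stops with $|S|\le1/(\theta p)\le x^{20}N$, and all the other directions of ${\cal I}$ then lie in $B_S$. Hence $|{\cal I}|<x^{20}N+xN/2<xN$.

For a large constant $A_2$ we have $\Prob(\xi_i^2>A_2\ln(1/x))\le x/4$. Outside an event of probability $(e/4)^{xN}$, any set of $k=2xN$ sites thus contains at least $xN$ with $\xi_i^2\le A_2\ln(1/x)$. These sites are typical, and by the last paragraph two of them are adjacent. For that pair, Eq.~(\ref{J}) gives $\ln w_{ij}\ge-C\ln(1/x)$. A union bound over $k$ finishes the proof.
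\end{pf}

We can now compare $Y$ with ${\cal Z}$. Work on the event of Lemma~\ref{pair}. Let $F$ be a set of $k$ disjoint paths covering the sites, where an isolated site counts as a path, and let $w(F)$ be the product of its weights.

While at least $N/d^2$ paths remain, choose one end of each and add the link supplied by Lemma~\ref{pair}. This lowers the number of paths by one. Then complete the tour arbitrarily, which costs a factor no smaller than $e^{-CN/d}$. The added links have total weight at least
\[
e^{-CN/d}\prod_{j\le k}\Big(\frac{j}{2N}\Big)^C\ge e^{-CN/d}\Big(\frac{k}{2eN}\Big)^{Ck}.
\]
A given tour contains $\binom Nk\le(eN/k)^k$ such sets $F$. With $q=C+1$, and using $(\lambda N/k)^k\le e^{\lambda N/e}$, we obtain
\begin{equation}
\sum_F(2h^2)^{k(F)}w(F)\le e^{o(N)}{\cal Z}\sum_{k=1}^N\Big[2h^2\Big(\frac{2eN}k\Big)^q\Big]^k
\le{\cal Z}\exp\big(2q(2h^2)^{1/q}N+o(N)\big).
\label{forest}
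\end{equation}

The configurations counted by $Y_\delta$ may also contain cycles. Let $n_c$ be the largest number of vertex disjoint cycles in $G_\delta$. At most $N/\ell$ of them are longer than $\ell$, and by Lemma~\ref{local}(b) the mean number of sites on shorter cycles is $o(N)$. As $\ell$ is arbitrary, $\E n_c=o(N)$. Deleting one link from each cycle of $M$ gives a set of paths $F$, and each $F$ arises from at most $2^{k(F)}$ configurations. For $h,\delta<1$ it follows that
\begin{equation}
Y_\delta(h)\le(\delta h^2)^{-n_c}\sum_F(2h^2)^{k(F)}w(F).
\label{cycles}
\end{equation}

For fixed $h$ and $\delta$, both $|\ln{\cal Z}|$ and $|\ln Y_\delta|$ are always $O(dN)$, so the exceptional event of Lemma~\ref{pair} does not affect the averages. Combine Eqs.~(\ref{forest}) and (\ref{cycles}), let $N\to\infty$, and then let $\delta\to0$ using Eq.~(\ref{trunc}). This gives
\[
f(h)-2q(2h^2)^{1/q}\le\liminf\frac{\E\ln{\cal Z}}N\le\limsup\frac{\E\ln{\cal Z}}N\le f(h).
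\]
As $h\to0$ both bounds tend to ${\cal C}(m)$, by Proposition~\ref{chains}. With Eq.~(\ref{reduce}) this proves Theorem~\ref{main}(ii).

\section{The transition and zero temperature behavior}

Suppose first that $0<\alpha<\infty$. Since $\alpha=-\frac12\ln(1-\rho_*^2)$, the two parts of Theorem~\ref{main} combine at leading order into
\begin{equation}
\lim\frac{\Phi(\beta)}d=\max_{|c|\le\rho_*}\Big[\tfrac12\ln(1-c^2)-\beta v(c)\Big].
\label{leading}
\end{equation}
By convexity in $\beta$ this also holds at $\pm\beta_c$. The limit equals $\psi$ on $[-\beta_c,\beta_c]$ and follows the tangents of $\psi$ outside. Its second derivative therefore jumps to zero at $\pm\beta_c$.

\begin{corollary}\label{thr}
In either model fix $\beta\ne0$ and let $d,N\to\infty$. If $\liminf(\ln N)/d>I(\beta)$, then $\Phi_0-\Phi\to0$. If $\limsup(\ln N)/d<I(\beta)$, then $\liminf(\Phi_0-\Phi)/d>0$.
\end{corollary}

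\begin{pf}
Pass to a subsequence along which $(\ln N)/d\to\alpha\in[0,\infty]$. For $\alpha>0$ use Theorem~\ref{main}(i), or Eq.~(\ref{leading}) and the uniqueness of the maximizer in Eq.~(\ref{psi}).

For $\alpha=0$, standard exponential tail bounds give $\E\max_{i\ne j}|\br_i\cdot\br_j|=o(d)$ in (R) and $o(1)$ in (S). Bounding $Z_N$ by its largest Boltzmann factor, we get $\Phi\le-\beta d\,v(0)+o(d)$. On the other hand $\psi(\beta)>-\beta v(0)$.
\end{pf}

The large terms in Eq.~(\ref{frozen}) are exactly affine in $\beta$. This allows us to differentiate the formula, and to take its zero temperature limit, without losing accuracy.

\begin{corollary}
In either model let $d\to\infty$ with $(\ln N)/d\to\alpha\in(0,\infty)$. For fixed $|\beta|>\beta_c$, the mean entropy per site of the Gibbs measure on tours tends to $\frac{d}{dm}[m\,{\cal C}(m)]$. For fixed $|\beta|<\beta_c$ it is $(\alpha-I(\beta))d+o(d)$. Moreover, with $\gamma$ Euler's constant,
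\begin{equation}
\frac{\E\min_\sigma H}N=E_++\frac{2-\ln2-2\gamma}{\beta_c}+o(1),\qquad
\frac{\E\max_\sigma H}N=E_--\frac{2-\ln2-2\gamma}{\beta_c}+o(1).
\label{gs}
\end{equation}
\end{corollary}

\begin{pf}
The entropy per site is $\Phi-\beta\Phi'+\ln N-1+o(1)$. For $|\beta|<\beta_c$, convexity gives $\Phi'/d\to\psi'$, and $\psi-\beta\psi'=-I$.

For the frozen phase put ${\cal H}=-\eta\beta_c(H-NE_\eta)$ and $G_N(x)=N^{-1}\E\ln\sum_{\rm tours}e^{x{\cal H}}$. The functions $G_N$ are convex, and by Eq.~(\ref{frozen}) they converge to ${\cal C}(1/x)$ for $x>1$. This limit is differentiable, because the first term of Eq.~(\ref{Cm}) is a finite expectation of convex differentiable functions of $x$. Hence the derivatives converge too. The entropy per site is $G_N-xG_N'$, which tends to ${\cal C}+m\,{\cal C}'$.

For the extreme tours we use
\[
\frac{G_N(2x)-G_N(x)}x\le\frac{\E\max{\cal H}}N\le\frac{G_N(x)}x .
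\]
As $m\downarrow0$, the quantity $m\ln\sum_{i<j}(\Gamma_i\Gamma_j)^{-1/m}$ decreases to $-\ln(\Gamma_1\Gamma_2)$, whose mean is $2\gamma-1$. Thus $m\,{\cal C}(m)\to2\gamma+\ln2-2$. Letting $N\to\infty$ and then $x\to\infty$ gives Eq.~(\ref{gs}).
\end{pf}

The number $2-\ln2-2\gamma=0.1524\ldots$ is not new. Cerf {\em et al.} \cite{Cerf} obtained it from the zero temperature cavity equations of the random link model. They conjectured that it gives the $1/d$ correction to the Euclidean TSP constant, where $N\to\infty$ is taken before $d\to\infty$. Equation~(\ref{gs}) concerns a different limit, and shows that there the same number governs both the shortest and the longest tour.

\section{Conclusions}

For the Rouse polymer and the TSP on a sphere, the formula of \cite{DLM} extends up to dimension $d\approx(\ln N)/I(\beta)$ and no further. Beyond that dimension the tour freezes, and its entropy per site drops from order $\ln N$ to order one. The frozen phase can be solved because multiplying the Poisson weights by the cavity fields only rescales them, so that the cavity equation has a single unknown. For Gaussian sites, the one-dimensional DLM equation supplies the site factors that make all sites equivalent in this calculation.

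Some questions remain. At $|\beta|=\beta_c$ we have determined only the leading order, Eq.~(\ref{leading}). We have used rotation invariance throughout the frozen phase, and so have not treated the hypercube. Finally, the transition found here requires $d\to\infty$, and it does not decide whether some potential produces one in a fixed dimension.

\end{document}
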